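# A Short Proof of a Corrected Strong Convergence Theorem for Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Jolaoso, Taiwo, Alakoya and Mewomo stated a strong convergence theorem for a Bregman projection method that seeks a common solution of a pseudo-monotone variational inequality and a fixed point problem in a reflexive Banach space. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. Four conditions are added. Three are already used in the original argument: demiclosedness for the fixed point mapping, termination of the line search at a feasible point, and uniform continuity of the operator on bounded sets. The fourth is a closedness condition that holds for all monotone and all sequentially weakly continuous operators. Explicit examples show that none of the four can be deleted. The proof rests on one three-point inequality and one estimate for a gap function.

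**Keywords** Variational inequality · Pseudo-monotone operator · Fixed point problem · Bregman projection · Halpern iteration · Banach space

**Mathematics Subject Classification** 65K15 · 47J25 · 65J15 · 90C33

## 1 Introduction

Variational inequalities (VI) go back to the work of Fichera [1] and Stampacchia [2] in the 1960s. A basic tool for solving them is the extragradient method of Korpelevich [3], whose stepsize depends on a Lipschitz constant of the operator $A$. Iusem and Svaiter [4] avoided this constant by a line search followed by a projection onto a separating hyperplane. Iusem and Nasri [5] carried the idea to Banach spaces, and Kanzow and Shehu [6] obtained strong convergence for monotone operators in Hilbert spaces by adding the anchoring step of Halpern [7].

For pseudo-monotone operators in infinite dimensions, convergence theorems usually involve the weak topology. Vuong [8] assumed that $A$ is sequentially weakly continuous, and Reich et al. [9] that $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous. Jolaoso et al. [10, Theorem 3.1] stated a theorem with no such assumption. It asserts that an anchored hyperplane method in a reflexive Banach space converges strongly to a solution of the VI that is also fixed by a Bregman quasi-nonexpansive mapping. Related schemes appear in [11,12].

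The argument in [10] uses an auxiliary functional $V_f$, a gauge of uniform convexity of the conjugate $f^*$, two cases for the line search, a perturbation of test points, the two-case technique of Maingé [13] and a lemma of Xu [14]. Much of this apparatus recurs in [12]. General results on Halpern-type iterations, such as those in [15,16], can take over the last stage of such proofs, but they leave the analysis of the line search to be done.

Our purpose is a proof that needs none of these tools. The printed statement cannot be proved, since it fails even in Hilbert spaces. We therefore prove its conclusion, for the same spaces, Bregman functions and parameters, under the additional conditions (H1)–(H4) of Sect. 3. The first three are used in [10] without being listed as hypotheses. The fourth is absent from [10] and closes a gap there. Section 5 shows that the theorem fails if any one of them is deleted.

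The proof is short for three reasons. First, the new iterate minimizes a weighted sum of three Bregman distances, so one inequality gives boundedness, the Halpern recursion and all the residuals. Second, at a weak limit that is not a solution, pseudo-monotonicity can be applied on a whole ball. The resulting lower bound on a gap function keeps both the stepsize and the search direction away from zero. Third, it suffices to examine the indices at which the desired recursion fails.

Several ingredients are known. The three-point inequality is that of Chen and Teboulle [17], and a version with two centers is used by Ghadimi and Lan [18]. The gap function is the Bregman form of Fukushima's [19]. The ball argument is a direct form of the perturbation argument in [8,10]. Working only at indices with small residual is a familiar device (compare [16]), and our last two lines are the usual proof of Xu's lemma.

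## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. As in [10], $f:E\to\mathbb R$ is a convex Legendre function that is coercive, meaning $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0 .$$

The function $D_f(\cdot,x)$ is convex and continuous, hence weakly lower semicontinuous, and it is nondecreasing along rays from $x$. Uniform differentiability and total convexity thus say that, for every nonempty bounded $B\subset E$,
$$\sup\{D_f(y,x):x\in B,\ \|y-x\|\le t\}=o(t)\quad\text{as }t\downarrow0,\tag{1}$$
$$\inf\{D_f(y,x):x\in B,\ \|y-x\|\ge t\}>0\quad\text{for all }t>0.\tag{2}$$

Let $S\subset E$ be nonempty, closed and convex. For $\xi\in E^*$, the function $f-\xi$ has a unique minimizer on $S$, by coercivity, reflexivity and strict convexity. For $S=E$ this minimizer is $\nabla f^*(\xi)=(\nabla f)^{-1}(\xi)$, where $f^*$ is the Fenchel conjugate. The Bregman projection $Proj^f_S(x)$ is the minimizer of $D_f(\cdot,x)$ on $S$, so
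$$Proj^f_S\nabla f^*(\xi)=\operatorname*{argmin}_{y\in S}\{f(y)-\langle\xi,y\rangle\}.\tag{3}$$

**Definition 2.1** An operator $A:E\to E^*$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in E$. We set
$$VI(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\}.$$

**Definition 2.2** A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is *Bregman quasi-nonexpansive* if $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$. We denote by $\hat F(T)$ the set of weak limits of sequences $\{q_n\}\subset C$ with $q_n-Tq_n\to0$.

The following facts are standard. We include their proofs so that nothing has to be imported.

**Lemma 2.1** *The mappings $\nabla f$ and $Proj^f_S\nabla f^*$ are bounded on bounded sets. If $\{D_f(p,x_n)\}$ is bounded for some $p$, then $\{x_n\}$ is bounded.*

*Proof* Fix $y_0\in S$. The minimizer $y$ in (3) satisfies $f(y)\le f(y_0)+\|\xi\|\,\|y-y_0\|$, so coercivity gives the claim for $Proj^f_S\nabla f^*$. Next, the inequalities $D_f(p+e,x)\ge0$ for $\|e\|\le1$ yield
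$$\|\nabla f(x)\|\le D_f(p,x)+\sup_{\|e\|\le1}f(p+e)-f(p).$$
With $p=x$ this gives the claim for $\nabla f$. With $p$ fixed it bounds $\nabla f(x_n)$, and hence $x_n=\nabla f^*(\nabla f(x_n))$. □

**Lemma 2.2** *Let $a_1,\dots,a_m\in E$, let $\tau_i\ge0$ with $\sum_i\tau_i=1$, and let $x=Proj^f_S\nabla f^*\big(\sum_i\tau_i\nabla f(a_i)\big)$. Then*
$$D_f(p,x)\le\sum_i\tau_i\big[D_f(p,a_i)-D_f(x,a_i)\big]\qquad\forall p\in S.$$

*Proof* Put $\xi=\sum_i\tau_i\nabla f(a_i)$. The right side minus the left side equals $\langle\nabla f(x)-\xi,p-x\rangle$. This is nonnegative because $x$ minimizes $f-\xi$ on $S$. □

**Lemma 2.3** *Let $A$ be continuous and pseudo-monotone, and let $T$ be Bregman quasi-nonexpansive. Then Minty's characterization holds:*
$$VI(C,A)=\{p\in C:\langle Az,p-z\rangle\le0\ \ \forall z\in C\}.\tag{4}$$
*Moreover, $VI(C,A)\cap F(T)$ is closed and convex.*

*Proof* Pseudo-monotonicity gives "$\subset$" in (4). For the converse, take $z=p+t(y-p)$ with $y\in C$, divide by $t$ and let $t\downarrow0$. Also
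$$F(T)=\{p\in C:D_f(p,Tx)\le D_f(p,x)\ \ \forall x\in C\},$$
where "$\supset$" follows by taking $x=p$. Both sets are therefore cut out of $C$ by continuous affine inequalities in $p$. □

## 3 Main Results

We keep the standing assumptions of [10]. The operator $A:E\to E^*$ is continuous and pseudo-monotone, $T:C\to C$ is Bregman quasi-nonexpansive, and $\Gamma:=VI(C,A)\cap F(T)\ne\emptyset$. The sequences $\{\alpha_n\},\{\beta_n\}\subset\,]0,1[$ satisfy

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

Let $K$ be either $E$ or $C$. The choice $K=E$ gives the method of [10]. The choice $K=C$ adds a final projection, as in [12], which keeps the iterates feasible. One proof covers both.

**Algorithm 3.1**

**Step 0:** Fix $x_1\in K$, $u\in E$, $\gamma,\sigma\in\,]0,1[$, $s>0$ and $\{\lambda_n\}\subset[a,b]$, where $0<a\le b$. Set $n=1$.

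**Step 1:** Compute $w_n=Proj^f_C\nabla f^*(\nabla f(x_n)-\lambda_nAx_n)$.

**Step 2:** Put $y_n(t)=x_n+t(w_n-x_n)$. Let $t_n$ be the largest $t\in\{s,s\gamma,s\gamma^2,\dots\}$ with
$$\lambda_n\langle Ay_n(t),x_n-w_n\rangle\ge\sigma D_f(w_n,x_n),\tag{5}$$
and put $y_n=y_n(t_n)$.

**Step 3:** With $Q_n=\{y\in E:\langle Ay_n,y-y_n\rangle=0\}$, compute
$$u_n=Proj^f_{Q_n}(x_n),\qquad v_n=Proj^f_C(u_n),$$
$$x_{n+1}=Proj^f_K\nabla f^*\Big(\alpha_n\nabla f(u)+(1-\alpha_n)\big(\beta_n\nabla f(v_n)+(1-\beta_n)\nabla f(Tv_n)\big)\Big).$$
Increase $n$ by one and return to Step 1.

**Remark 3.1** In [10], $u_n$ is written as the projection onto $Q_n$ of $\nabla f(x_n)-\lambda_nAy_n$. This element of $E^*$ must first be mapped to $E$ by $\nabla f^*$. By (3), the result is our $u_n$, since $\langle Ay_n,\cdot\rangle$ is constant on $Q_n$. We omit the stopping test $x_n=w_n=Tx_n$, which the analysis in [10] assumes is never met.

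We shall use the following conditions.

- (H1) $\hat F(T)=F(T)$.
- (H2) For every $n$, Step 2 terminates and $y_n\in C$.
- (H3) $A$ is uniformly continuous on bounded subsets of $K$.
- (H4) If $\{q_n\}\subset C$, $q_n\rightharpoonup q$ and $Aq_n\to0$, then $q\in VI(C,A)$.

**Remark 3.2** In [10], (H1) is invoked in the proof of Theorem 3.1, and uniform continuity in the proof of Lemma 3.3. The proofs of Lemmas 3.1 and 3.2 there treat $x_n$ and $y_n$ as points of $C$. A run with $K=E$ and all $x_n\in C$ is also a run with $K=C$, so for such a run (H3) is needed only on $C$. Finally, the passage to the limit in [10, (24)] is not justified when $Ax_{n_k}\to0$. This is the case that (H4) addresses.

**Remark 3.3** Condition (H4) holds if $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$, since then $Aq=0$. This includes sequentially weakly continuous operators. It also holds if $A$ is monotone, by (4) and
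$$\langle Az,q_n-z\rangle\le\langle Aq_n,q_n-z\rangle\to0 .$$
In finite dimensions, (H3) and (H4) follow from continuity.

We begin with the line search. By (3), the maximum in
$$g_n:=\max_{y\in C}\{\lambda_n\langle Ax_n,x_n-y\rangle-D_f(y,x_n)\}\tag{6}$$
is attained at $w_n$. Hence the test (5) is equivalent to
$$\lambda_n\langle Ax_n-Ay_n(t),x_n-w_n\rangle\le g_n+(1-\sigma)D_f(w_n,x_n).\tag{7}$$
Multiplying (5) at $t=t_n$ by $t_n$, and using $u_n\in Q_n$, we also get
$$0\le\sigma t_nD_f(w_n,x_n)\le\lambda_n\langle Ay_n,x_n-y_n\rangle=\lambda_n\langle Ay_n,x_n-u_n\rangle.\tag{8}$$

The first lemma shows that (H2) can always be arranged.

**Lemma 3.1** *If $K=C$, and either $s\le1$ or $C=E$, then (H2) holds.*

*Proof* If $w_n=x_n$, every $t$ satisfies (5). Otherwise the right side of (7) is positive, because $x_n\in C$ gives $g_n\ge0$, while the left side tends to $0$ as $t\downarrow0$. So Step 2 terminates. If $s\le1$, then $y_n\in[x_n,w_n]\subset C$. □

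**Lemma 3.2** *Assume (H4). If $\{q_n\}\subset C$ and $q_n\rightharpoonup q\notin VI(C,A)$, then $\liminf_n\langle Aq_n,q_n-z\rangle>0$ for some $z\in C$.*

*Proof* Since $q\in C$, (4) gives $z\in C$ with $\langle Az,q-z\rangle>0$. As $A$ is continuous at $z$ and $\{q_n\}$ is bounded, there are $r>0$ and $N$ such that
$$\langle Ay,q_n-y\rangle\ge0\qquad\text{whenever }\|y-z\|\le r\text{ and }n\ge N .$$
Pseudo-monotonicity gives $\langle Aq_n,q_n-y\rangle\ge0$ for these $y$ and $n$. Taking the infimum over $y$, we obtain
$$\langle Aq_n,q_n-z\rangle\ge r\|Aq_n\|\qquad(n\ge N).$$
By (H4), no subsequence of $\{Aq_n\}$ tends to $0$. □

**Lemma 3.3** *Assume (H2)–(H4). If $x_n\rightharpoonup q$, $u_n-x_n\to0$ and $v_n-x_n\to0$ along a subsequence, then $q\in VI(C,A)$.*

*Proof* All indices below belong to the subsequence. A uniformly continuous mapping on a bounded convex set is bounded, so $\{Ax_n\}$ is bounded. By Lemma 2.1 so is $\{w_n\}$, and hence so are $\{y_n\}$ and $\{Ay_n\}$.

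Suppose that $q\notin VI(C,A)$. Apply Lemma 3.2 to $\{v_n\}$. Since $Av_n-Ax_n\to0$ and $\lambda_n\ge a$, there are $z\in C$ and $\kappa>0$ with $\lambda_n\langle Ax_n,v_n-z\rangle\ge\kappa$ for large $n$. For $\tau\in\,]0,1]$, the choice $y=v_n+\tau(z-v_n)$ in (6) gives
$$g_n\ge\kappa\tau+\lambda_n\langle Ax_n,x_n-v_n\rangle-D_f\big(v_n+\tau(z-v_n),x_n\big).$$
The middle term tends to $0$. If $M>\sup_n\|z-v_n\|$, the two arguments of $D_f$ are eventually within distance $M\tau$. So (1) yields $\liminf_n g_n\ge\kappa\tau-o(\tau)$, and taking $\tau$ small we find
$$\liminf_n g_n>0 .$$

This has two consequences. By (H3), the left side of (7) tends to $0$ as $t\downarrow0$, uniformly in $n$. Hence there is $\delta>0$ such that, for large $n$, every $t\in\,]0,\delta]$ passes the test, and so $t_n\ge\min\{s,\gamma\delta\}$. Also $g_n\le b\|Ax_n\|\,\|x_n-w_n\|$, so $\liminf_n\|x_n-w_n\|>0$, and (2) gives $\liminf_nD_f(w_n,x_n)>0$. Together these contradict (8), whose right side tends to $0$. □

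We can now prove the convergence theorem.

**Theorem 3.1** *Under the standing assumptions and (H1)–(H4), the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $Proj^f_\Gamma(u)$.*

*Proof* By Lemma 2.3, the point $p=Proj^f_\Gamma(u)$ exists. Put $\Delta_n=D_f(p,x_n)$ and
$$H_n=\{y\in E:\langle Ay_n,y-y_n\rangle\le0\}.$$
Since $y_n\in C$, (4) gives $p\in H_n$. By (8), the segment from any $y\in H_n$ to $x_n$ meets $Q_n$, at a point where $D_f(\cdot,x_n)$ is at most $D_f(y,x_n)$. Hence $u_n=Proj^f_{H_n}(x_n)$. Quasi-nonexpansiveness and Lemma 2.2 with $m=1$ now give
$$D_f(p,u_n)\le\Delta_n-D_f(u_n,x_n),\qquad D_f(p,Tv_n)\le D_f(p,v_n)\le D_f(p,u_n)-D_f(v_n,u_n).\tag{9}$$
Apply Lemma 2.2 with $S=K$ to the three points $u$, $v_n$, $Tv_n$, and insert (9). The result is
$$\Delta_{n+1}\le(1-\alpha_n)(\Delta_n-d_n)+\alpha_nc_n,\tag{10}$$
where
$$c_n=D_f(p,u)-D_f(x_{n+1},u)\le D_f(p,u),$$
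$$d_n=D_f(u_n,x_n)+D_f(v_n,u_n)+\beta_nD_f(x_{n+1},v_n)+(1-\beta_n)D_f(x_{n+1},Tv_n)\ge0 .$$
By induction, $\Delta_n\le\max\{\Delta_1,D_f(p,u)\}$. So $\{x_n\}$, $\{u_n\}$, $\{v_n\}$ and $\{Tv_n\}$ are bounded, by (9) and Lemma 2.1.

Fix $\varepsilon>0$. We claim that
$$\Delta_{n+1}\le(1-\alpha_n)\Delta_n+\alpha_n\varepsilon\qquad\text{for all large }n.\tag{11}$$
Otherwise, (10) gives a subsequence along which
$$0\le(1-\alpha_n)d_n<\alpha_n(c_n-\varepsilon),$$
and by reflexivity we may assume that $x_n\rightharpoonup q$ along it. On this subsequence $c_n>\varepsilon$, and $d_n\to0$ because $\alpha_n\to0$. By (C2) and (2), the four differences
$$u_n-x_n,\qquad v_n-u_n,\qquad x_{n+1}-v_n,\qquad x_{n+1}-Tv_n$$
tend to $0$ along it. Thus $q\in F(T)$ by (H1), and $q\in VI(C,A)$ by Lemma 3.3. But $x_{n+1}\rightharpoonup q$ and $c_n>\varepsilon$, so weak lower semicontinuity gives
$$D_f(q,u)\le D_f(p,u)-\varepsilon .$$
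This contradicts the definition of $p$ and proves (11).

By (11), there is $N$ such that $\Delta_{n+1}-\varepsilon\le\Delta_N\prod_{k=N}^n(1-\alpha_k)$ for $n\ge N$, and the product tends to $0$ by (C1). As $\varepsilon$ was arbitrary, $\Delta_n\to0$, and (2) gives $x_n\to p$. □

Lemma 3.1 and Remark 3.3 give a version whose hypotheses concern only the data.

**Corollary 3.1** *Under the standing assumptions, let $K=C$, $s\le1$ and $\hat F(T)=F(T)$. Suppose that $E$ is finite dimensional, or that $A$ is uniformly continuous on bounded subsets of $C$ and is either monotone or sequentially weakly continuous. Then Algorithm 3.1 is well defined and $x_n\to Proj^f_\Gamma(u)$.*

## 4 Application to Equilibrium Problems

Let $g:E\times E\to\mathbb R$ satisfy $g(x,x)=0$ and be pseudo-monotone, that is, $g(x,y)\ge0$ implies $g(y,x)\le0$. Write
$$EP(C,g)=\{x\in C:g(x,y)\ge0\ \ \forall y\in C\}.$$
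Suppose that each $g(x,\cdot)$ is convex and has a Gâteaux derivative $Ax\in E^*$ at $x$, and that $A$ is continuous. The usual reduction to a VI gives the next result. We make no claim about the separate algorithm for nondifferentiable bifunctions in [10, Sect. 4].

**Theorem 4.1** *Let $T:C\to C$ be Bregman quasi-nonexpansive with $\Gamma:=EP(C,g)\cap F(T)\ne\emptyset$. If (C1), (C2) and (H1)–(H4) hold for this $A$, then the sequence generated by Algorithm 3.1 converges strongly to $Proj^f_\Gamma(u)$.*

*Proof* By convexity, $g(x,y)\ge\langle Ax,y-x\rangle$. If $\langle Ax,y-x\rangle\ge0$, then $g(x,y)\ge0$, and so $\langle Ay,x-y\rangle\le g(y,x)\le0$. Thus $A$ is pseudo-monotone. A point $x\in C$ lies in $EP(C,g)$ exactly when it minimizes $g(x,\cdot)$ on $C$, that is, when $x\in VI(C,A)$. Theorem 3.1 applies. □

## 5 Examples

In each example, $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$ and $K=E$. All the hypotheses printed in [10] hold, the stopping test is never met, and three of the conditions (H1)–(H4) hold. Nevertheless the conclusion fails. Parameters that are not specified may take any admissible values.

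**Example 5.1** (Condition (H1)) Let $E=C=\mathbb R$, $A=0$ and $x_1=u=2$. Put $Tx=(x+1)/2$ for $x>1$ and $Tx=0$ otherwise. Then $|Tx|\le|x|$ and $\Gamma=\{0\}$. Since $v_n=x_n$, induction gives $x_n>1$ for all $n$.

**Example 5.2** (Condition (H2)) For $E=\mathbb R$, $C=[0,1]$, $A=0$, $T=I$ and $x_1=2$, the test (5) reads $0\ge\sigma/2$. So Step 2 does not terminate.

Termination alone is not enough. A half-space built at an infeasible point can miss the solutions, as noted in [20, Example 4.6], and this can destroy convergence. Let $E=\mathbb C=\mathbb R^2$, $C=\{\zeta:\operatorname{Im}\zeta\ge0\}$ and $A\zeta=i\zeta$. Then $A$ is monotone and $VI(C,A)=[0,\infty[$. Put $T(3/5)=7/5+2i$ and $T\zeta=4$ otherwise. Since $|7/5+2i-4|\le|3/5-4|$, the mapping $T$ is quasi-nonexpansive, and $\hat F(T)=F(T)=\Gamma=\{4\}$.

Take $s=2$, $\lambda_n=1$, $\beta_n=1/2$ and $x_1=u=1+i$. If $x_n=1+i$, then
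$$w_n=2,\quad t_n=2,\quad y_n=3-i,\quad u_n=\tfrac{3-i}{5},\quad v_n=\tfrac35,\quad x_{n+1}=1+i .$$
The sequence therefore stays at $1+i\notin\Gamma$.

**Example 5.3** (Conditions (H3) and (H4)) Let $E=C=\mathbb C\times\ell_2$, regarded as a real Hilbert space. For a continuous function $\phi:E\to\,]0,\infty[$, to be chosen below, put
$$A(\zeta,h)=\phi(\zeta,h)\,(-i\zeta,0).$$
As a pointwise positive multiple of a monotone operator, $A$ is pseudo-monotone. We have $VI(C,A)=\{0\}\times\ell_2$, and (H2) holds by Lemma 3.1.

We number the iterations from $n=48$ and take
$$\alpha_n=\tfrac1{n+1},\quad\beta_n=\tfrac13,\quad s=1,\quad\gamma=\tfrac12,\quad\sigma=\tfrac25,\quad u=(9,0).$$
With $\{e_j\}$ the standard basis of $\ell_2$, define
$$h_n=\frac{e_1+\dots+e_n}{\sqrt n},\qquad\theta_n=\sqrt{\frac8{n-8}},\qquad\eta_n=\Big(1-\frac8n\Big)\theta_n,\qquad k_n=\frac32\Big(1+\frac1n\Big)h_{n+1}-\frac12h_n .$$
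Then $\|h_n\|=1$, $h_n\rightharpoonup0$, $\theta_n<1$, $2<\sqrt n\,\theta_n\le4$ and $\eta_n^2=8/n-64/n^2$. For $n\ge48$,
$$\|k_n\|^2=\tfrac94\big(1+\tfrac1n\big)^2+\tfrac14-\tfrac32\big(1+\tfrac1n\big)^{1/2}\le1+\tfrac5n\le1+\tfrac34\eta_n^2.\tag{12}$$

*The mapping $T$.* Let $L=\mathbb R\times\{0\}$. At the distinct points $\bar v_n=(1-\frac8n+i\eta_n,\,h_n)$, put
$$T\bar v_n=\big(1-\tfrac8n-\tfrac i2\eta_n,\ k_n\big).$$
Elsewhere let $T$ be the orthogonal projection onto $L$. Then $T$ preserves the component in $L$ and, by (12), does not increase the distance to $L$. So $T$ is quasi-nonexpansive, $F(T)=L$ and $\Gamma=\{0\}$.

To check (H1), let $q_j\rightharpoonup q$ and $q_j-Tq_j\to0$. If infinitely many $q_j$ lie outside $\{\bar v_n:n\ge48\}$, their distance to $L$ tends to $0$, and so $q\in L$. Otherwise $q_j=\bar v_{n_j}$ for large $j$. Since $T\bar v_n\ne\bar v_n$, we must have $n_j\to\infty$, and so $q=(1,0)\in L$.

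*The orbit.* Suppose that $x_n=(1,h_n)$. Then $y_n(t)=(1+it\lambda_n\phi(x_n),h_n)$, and the test (5) reduces to
$$\phi(y_n(t))\ge\tfrac15\phi(x_n).\tag{13}$$
We shall choose $\phi$ and $\lambda_n$ so that
$$t_n\lambda_n\phi(x_n)=\theta_n.\tag{14}$$
Then $Q_n=\mathbb R(1+i\theta_n)\times\ell_2$, so $u_n=v_n=\bar v_n$ and
$$x_{n+1}=\tfrac1{n+1}(9,0)+\tfrac n{n+1}\Big(1-\tfrac8n,\ \big(1+\tfrac1n\big)h_{n+1}\Big)=(1,h_{n+1}).$$
Starting from $x_{48}=(1,h_{48})$, we obtain a sequence that does not converge strongly and whose weak limit $(1,0)$ does not solve the VI.

It remains to arrange (14), which we do in two ways. Put $\psi(h)=\|h\|_\infty+\big|1-\|h\|\big|$. This function is positive and Lipschitz continuous on $\ell_2$, and $\psi(h_n)=1/\sqrt n$.

(a) Let $\phi(\zeta,h)=\psi(h)$ and $\lambda_n=\sqrt n\,\theta_n\in[2,4]$. Then $t=1$ satisfies (13), and (14) follows. Here $A$ is Lipschitz continuous on bounded sets, so (H1)–(H3) hold. Thus (H4) cannot be deleted.

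(b) Let
$$\phi(\zeta,h)=\max\Big\{\frac16,\ \frac{\psi(h)}{\psi(h)+|\operatorname{Im}\zeta|}\Big\}.$$
Write $\theta_n=2^{-m_n}\lambda_n$ with an integer $m_n\ge0$ and $\lambda_n\in\,]\frac12,1]$. Now $\phi(x_n)=1$, and (13) says that $t\lambda_n\sqrt n\le4$. Since $2<\sqrt n\,\theta_n\le4$, we get $t_n=2^{-m_n}$, which is (14). As $\phi\ge1/6$, the convergence $A(\zeta_j,h'_j)\to0$ forces $\zeta_j\to0$, so (H4) holds. Thus (H3) cannot be replaced by continuity.

## 6 Conclusions

We have revisited the strong convergence theorem of [10], with the following outcome.

(i) The theorem is false as printed. Its conclusion holds under (H1)–(H4), with no further restriction on the space, the Bregman function or the parameters. None of the four conditions can be deleted.

(ii) The proof consists of the recursion (10) and a lower bound on the gap function (6). It uses no uniform convexity of $f^*$, no functional $V_f$, and no case distinction on the stepsizes or on the monotonicity of $\{D_f(p,x_n)\}$.

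(iii) Condition (H2) is automatic once a final projection onto $C$ is added and $s\le1$. Sequential weak continuity of $A$ can be relaxed to (H4), but Example 5.3(a) shows that it cannot simply be discarded for this method.
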